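\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dmin}{\delta_{\min}}

\begin{document}

\title{A Short Convergence Proof for Error Feedback with Non-Uniform Gradient Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Federated Learning (FL) with error feedback, each worker can have its own training weight $p_i$ and compression ratio $\delta_i$. Lu \textit{et al.} derived convergence rates for this method by a Lyapunov argument. We give a short, self-contained proof that covers non-convex, convex and strongly convex objectives together. The idea is to measure the local errors only at the random output time. There, the error recursion of a worker becomes a quadratic inequality in one unknown, and the workers are combined by the triangle inequality. The proof also sharpens the rates: the factor $\sqrt n\sum_i p_i/\sqrt{\delta_i\dmin}$ becomes $\sum_i p_i/\delta_i$. Two of the original rate statements need a correction, as we show by examples. The non-convex guarantee must concern the gradient norm, and the strongly convex rate needs an additive term $1/\dmin$.
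\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Error Feedback, Non-Uniform Gradient Compression
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{U}{ploading} gradients is often the most expensive step of FL. Compression lowers this cost, and error feedback \cite{seide} limits the damage: a worker stores what it did not send and adds it to its next gradient. When workers hold very different amounts of data, it is natural to compress them differently. Lu \textit{et al.} \cite{lu} call the resulting method non-uniform D-EF-SGD (distributed SGD with error feedback). Their main result, on which their allocation of the communication budget rests, is its convergence rate under relative compressors \cite[Theorems~1--3]{lu}.

The difficulty is that the stored errors perturb the iterates, while the gradients at those iterates feed the errors. The proof in \cite{lu} follows Stich \cite{stich}. It uses two descent inequalities, a linearized recursion for the errors, two Lyapunov functions that couple the errors to the objective, and two lemmas of \cite{stich} that tune the learning rate. The earlier single-worker analysis of Stich and Karimireddy \cite{sk} unrolls the error recursion instead.

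Both routes follow the errors from one iteration to the next. The theorem, however, concerns only one randomly chosen iterate $\x_\tau$. This suggests a question: \textit{is it enough to bound the errors at time $\tau$?} It is. An error that starts at zero is, in mean square, essentially no larger at time $\tau$ than at time $\tau+1$. The same unknown therefore appears on both sides of the compressor inequality, and we can solve for it.

Our contributions are the following.

\begin{itemize}
\item We prove all three rates from two short lemmas (Sec.~\ref{app:main}). No error recursion is linearized or unrolled, no coupled Lyapunov function is built, and no tuning lemma is needed. The rates for absolute compressors \cite[Theorems~5--7]{lu} follow from the first lemma alone.

\item Since each worker is treated separately, it keeps its own ratio $\delta_i$. The two compression factors in the rates of \cite{lu} improve by at least $\sqrt n$.

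\item We correct the statements where this is unavoidable. Theorems~1 and~3 of \cite{lu} are false as printed (Sec.~\ref{sec:examples}), and so is the allocation result, Theorem~4 (Sec.~\ref{sec:ratios}). We prove a corrected form of each.
\end{itemize}

\section{Preliminaries}

\noindent\textbf{The optimization problem:} The objective is $f=\sum_{i=1}^n p_if_i$ on $\mathbb R^d$, where the $f_i$ are differentiable, $p_i\ge0$ and $\sum_i p_i=1$. Its infimum $f^*$ is finite.

\noindent\textbf{Gradient compression:} Worker $i$ applies a possibly random map $\mathbf C_i$, with fresh randomness in every iteration. There are two types.

\noindent$\bullet$ \textit{Relative}, with ratio $\delta_i\in(0,1]$:
\begin{equation}\label{eq:rel}
\E\norm{\mathbf C_i(\x)-\x}^2\le(1-\delta_i)\norm{\x}^2 .
\end{equation}

\noindent$\bullet$ \textit{Absolute} \cite{sahu}, with threshold $\lambda_i$:
\begin{equation}\label{eq:abs}
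\E\norm{\mathbf C_i(\x)-\x}^2\le d\lambda_i^2 .
\end{equation}

\noindent\textbf{Non-uniform D-EF-SGD:} Fix $\x_0$ and a learning rate $\gamma>0$, and let $\e_0^i=\mathbf 0$. In iteration $t$, worker $i$ draws a stochastic gradient $\g_t^i$ of $f_i$ at $\x_t$, and
\begin{equation}\label{eq:alg}
\begin{aligned}
\hat\Delta_t^i&=\mathbf C_i(\e_t^i+\g_t^i),\\
\e_{t+1}^i&=\e_t^i+\g_t^i-\hat\Delta_t^i,\\
\x_{t+1}&=\x_t-\gamma\textstyle\sum_i p_i\hat\Delta_t^i .
\end{aligned}
\end{equation}
The output after $T$ iterations is $\x_\tau$. The index $\tau$ is independent of the run, and
\begin{equation}\label{eq:tau}
\Pr(\tau=t)=w_t\propto(1-\rho)^{-t},\qquad 0\le t<T,
\end{equation}
for a parameter $\rho\in[0,1)$. The choice $\rho=0$ makes $\tau$ uniform.

\noindent\textbf{Notation:} For a random vector we write $\rms{\mathbf u}=(\E\norm{\mathbf u}^2)^{1/2}$. This is a norm, and the expectation includes $\tau$. We put $\dmin=\min_i\delta_i$ and
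\[
H=\sum_{i=1}^n\frac{p_i}{\delta_i},\qquad
\Phi=\sum_{i=1}^n\frac{p_i}{\sqrt{\delta_i\dmin}} .
\]
Thus $1\le H\le\Phi$. The rates of \cite{lu} are expressed through $\Phi$.

\section{Motivating Examples}\label{sec:examples}

The first example shows the idea of the proof. The other two determine what can be proved.

\noindent\textbf{Exact gradients:} Suppose that there is no gradient noise and that $\tau$ is uniform. Since $\e_0^i=\mathbf 0$, moving the averaging window one step forward cannot decrease the mean square of the error. By \eqref{eq:rel},
\begin{align*}
\rms{\e_\tau^i}&\le\rms{\e_{\tau+1}^i}\\
&\le\sqrt{1-\delta_i}\,\bigl(\rms{\e_\tau^i}+\rms{\nabla f_i(\x_\tau)}\bigr).
\end{align*}
Hence $\rms{\e_\tau^i}\le\frac{2}{\delta_i}\rms{\nabla f_i(\x_\tau)}$. In this case, that is the entire analysis of the compressor.

\noindent\textbf{A stationary starting point:} Theorem~1 of \cite{lu} is printed with the conclusion $\E f(\x_\tau)-f^*\le\epsilon$ for non-convex $f$. Take $f_i(x)=1+\cos x$, $x_0=0$ and exact gradients. The method never moves, so $f(x_t)-f^*=2$ for all $t$. The intended conclusion is $\E\norm{\nabla f(\x_\tau)}^2\le\epsilon$. This is the quantity controlled in the appendix of \cite{lu} and in \cite{stich}.

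\noindent\textbf{A worker that rarely transmits:} Let $0<\delta\le\frac12$. Take two workers with $f_1=f_2=x^2/2$, exact gradients, weights $(1-\delta,\delta)$, and $x_0=1$. Worker~1 does not compress. Worker~2 sends its whole input with probability $\delta$ and sends $0$ otherwise. So $(\delta_1,\delta_2)=(1,\delta)$ and $\Phi\le2/\sqrt\delta$. For $\epsilon=\delta^3/64$, Theorem~3 of \cite{lu} asserts that $\tilde{\mathcal O}(\delta^{-1/2})$ iterations suffice.

Fix any $\gamma>0$ and $1\le t\le1/\delta$, and let $q=1-\gamma(1-\delta)$. With probability $(1-\delta)^{t-1}\ge\frac14$, worker~2 is silent before iteration $t-1$, and then $x_k=q^k$ for $k<t$. Depending on whether it transmits in iteration $t-1$, we get
\[
x_t=q^t\quad\text{or}\quad
x_t=q^t-\gamma\delta\sum_{k<t}q^k=\frac{q^t-\delta}{1-\delta}.
\]
Each case has conditional probability at least $\delta$, and in one of them $|x_t|\ge\delta/2$. Therefore $\E f(x_t)\ge\delta^3/32>\epsilon$, which also holds for $t=0$. More than $1/\dmin$ iterations are needed, for every learning rate and every output index independent of the run. The strongly convex rate must thus include a term $1/\dmin$.

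\section{Theoretical Analysis for Relative Compressors}

This section answers the following question: \textbf{how many iterations are needed when every worker has its own compression ratio?} We list the assumptions, state the rates, compare them with those of \cite{lu}, and then turn to the choice of ratios. Proofs are in the Appendix.

\subsection{Assumptions}

The assumptions are those of \cite{lu}.\footnote{We write strong convexity in its standard form; the corresponding display in \cite{lu} is misprinted. Independence of the noise across workers is used in the proof of Lemma~1 of \cite{lu}. We also restore a missing square in the definition of $R_0^2$.} Smoothness and convexity are needed only for $f$, and not for the individual $f_i$.

\noindent\textbf{Assumption 1} (Smoothness). The gradient $\nabla f$ is $L$-Lipschitz, with $L>0$.

\noindent\textbf{Assumption 2} (Convexity, only where stated). The function $f$ has a minimizer $\x_*$, and for some $\mu\ge0$ and all $\x,\y$,
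\[
f(\y)\ge f(\x)+\ip{\nabla f(\x)}{\y-\x}+\tfrac\mu2\norm{\y-\x}^2 .
\]

\noindent\textbf{Assumption 3} (Noise). Given the past, the vectors $\g_t^i-\nabla f_i(\x_t)$, $1\le i\le n$, are independent, have mean zero, and have mean square at most $\sigma^2$.

\noindent\textbf{Assumption 4} (Heterogeneity). There are $\zeta_i\ge0$ and $Z\ge1$ such that, for all $i$ and $\x$,
\[
\norm{\nabla f_i(\x)}^2\le\zeta_i^2+Z^2\norm{\nabla f(\x)}^2 .
\]

\subsection{Convergence rates}

Let $F_0\ge f(\x_0)-f^*$ and $R_0^2\ge\norm{\x_0-\x_*}^2$, and put
\[
s^2=\sigma^2\sum_{i=1}^n p_i^2,\qquad
B=\sum_{i=1}^n p_i\Bigl(\frac{\zeta_i}{\delta_i}+\frac{\sigma}{\sqrt{\delta_i}}\Bigr).
\]
In the next three theorems, the compressors satisfy \eqref{eq:rel}, Assumptions~1, 3 and~4 hold, $\epsilon>0$, and $K$ is any number with $K\ge H$. The best rates come from $K=H$. Implied constants are absolute, $\tilde{\mathcal O}$ hides one logarithmic factor, and iteration counts are rounded up.

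\begin{theorem}[Non-convex rate]\label{thm:nc}
There is a learning rate $\gamma\le1/(26LZK)$ for which
\[
\mathcal O\Bigl(\frac{s^2}{\epsilon^2}+\frac{B}{\epsilon^{3/2}}+\frac{ZK}{\epsilon}\Bigr)\cdot LF_0
\]
iterations give $\E\norm{\nabla f(\x_\tau)}^2\le\epsilon$, with $\tau$ uniform.
\end{theorem}

\begin{theorem}[Convex rate]\label{thm:c}
Let Assumption~2 hold with $\mu=0$. There is a learning rate $\gamma\le1/(26LZK)$ for which
\[
\mathcal O\Bigl(\frac{s^2}{\epsilon^2}+\frac{\sqrt L\,B}{\epsilon^{3/2}}+\frac{LZK}{\epsilon}\Bigr)\cdot R_0^2
\]
iterations give $\E f(\x_\tau)-f^*\le\epsilon$, with $\tau$ uniform.
\end{theorem}

\begin{theorem}[Strongly convex rate]\label{thm:sc}
Let Assumption~2 hold with $\mu>0$. There is a learning rate $\gamma\le1/(26LZK)$ for which
\[
\tilde{\mathcal O}\Bigl(\frac{s^2}{\mu\epsilon}+\frac{\sqrt L\,B}{\mu\sqrt\epsilon}+\frac{LZK}{\mu}+\frac1{\dmin}\Bigr)
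\]
iterations give $\E f(\x_\tau)-f^*\le\epsilon$, with $\rho=\min\{\frac{\mu\gamma}2,\frac{\dmin}4\}$.
\end{theorem}

\subsection{Comparison with the original rates}

Apart from the term $1/\dmin$, the rates of \cite[Theorems~1--3]{lu} are the expressions above with $K$ and $B$ replaced by
\[
K'=\sqrt n\,\Phi,\qquad
B'=\sqrt n\Bigl(\zeta\Phi+\frac{s}{\sqrt{\dmin}}\Bigr),
\]
where $\zeta=\max_i\zeta_i$. The output distributions are the same. The learning rate there must satisfy
\[
\gamma\le\frac{\dmin}{cLZ\sqrt{nC_Z}},\qquad C_Z=\dmin\sum_i\frac{p_i^2}{\delta_i},
\]
with $c=4$ in the non-convex case and $c=14$ otherwise.

To recover these statements, take $K=K'$. The condition on $\gamma$ holds because $\sqrt{C_Z}/\dmin\le\Phi$. Also $\sigma\le\sqrt n\,s$ by Cauchy--Schwarz, so $B\le\zeta\Phi+\sigma/\sqrt{\dmin}\le B'$.

\begin{remark}
With $K=H$, the coefficients of $Z$ and of $\zeta$ both drop from $\sqrt n\,\Phi$ to $H$. The gain is at least $\sqrt n$, and it is unbounded even for $n=2$: the last example of Sec.~\ref{sec:examples} has $H\le2$ and $\Phi\ge\delta^{-1/2}$. For equal $p_i$, $\delta_i$ and $\zeta_i$, we get the rates of \cite{stich} with no extra factor $\sqrt n$.
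\end{remark}

\begin{remark}
The term $1/\dmin$ is often absorbed, and then Theorem~3 of \cite{lu} follows exactly as printed. This happens when $\max_i\delta_i/\dmin\le n(LZ/\mu)^2$, because $\Phi\ge(\dmin\max_i\delta_i)^{-1/2}$. It also happens for all sufficiently small $\epsilon$ when $\sigma+\zeta>0$.
\end{remark}

\subsection{Optimal compression ratios}\label{sec:ratios}

Fix the budget $\sum_i\delta_i=n\bar\delta$. Theorem~4 of \cite{lu} states a lower bound on $\Phi$ for each choice of the worker with the smallest ratio. For $p=(0.8,0.1,0.1)$, its three bounds on $n\bar\delta\Phi$ are $3$, $3.6$ and $3.6$. But ratios proportional to $(1.21,1,1)$ give
\[
n\bar\delta\Phi=3.21\,(0.8/1.1+0.2)<2.98 .
\]
The true minimizer of $\Phi$ follows the $2/3$-power rule of \cite{lu} only above a threshold.

\begin{theorem}[Optimal $\delta_i$]\label{thm:alloc}
Let all $p_i>0$. Among positive vectors with $\sum_i\delta_i=n\bar\delta$:

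\noindent$\bullet$ $H$ is minimized by $\delta_i\propto\sqrt{p_i}$;

\noindent$\bullet$ $\Phi$ is minimized by $\delta_i\propto a_i:=\max\{1,(p_i/\theta)^{2/3}\}$, where $\theta>0$ solves $\theta\sum_i a_i=2\sum_i p_i/\sqrt{a_i}$.
\end{theorem}

\begin{remark}
As in \cite{lu}, we do not impose $\delta_i\le1$ here; it is automatic when $n\bar\delta\le1$. Both rules minimize factors in upper bounds. We make no claim about which performs better in practice.
\end{remark}

\section{Theoretical Analysis for Absolute Compressors}

Absolute compressors keep the errors bounded by definition, so only half of the argument is needed. Put $\Lambda=\sqrt d\sum_i p_i\lambda_i$.

\begin{theorem}[Rates under absolute compression]\label{thm:abs}
Let the compressors satisfy \eqref{eq:abs}, and let Assumptions~1 and~3 hold. Then Theorems~\ref{thm:nc}--\ref{thm:sc} hold for some $\gamma\le1/(4L)$, with $B$ replaced by $\Lambda$ and $ZK$ replaced by $1$ in the rates. In the strongly convex case, $\rho=\mu\gamma/2$ and the term $1/\dmin$ is absent.
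\end{theorem}

Since $\Lambda^2\le nd\sum_i p_i^2\lambda_i^2$, this gives Theorems~5--7 of \cite{lu}. The non-convex conclusion is again about the gradient norm.

\section{Related Works}

\noindent\textbf{Analyses of error feedback:} The virtual sequence in our proof comes from perturbed iterate analysis \cite{mania}, and was applied to error feedback in \cite{scj,krsj}. The works closest to ours are \cite{sk} and \cite{stich}. From \cite{sk} we take the separation of the gradient from its noise in the error bound. Our Lemma~\ref{lem:descent} is the usual descent estimate of \cite{sk,stich}, with the convex and non-convex versions merged. The work \cite{gorbunov} treats many error-compensated methods in one general framework. The works \cite{btd1,btd2} find optimal Lyapunov functions for strongly convex objectives with exact gradients; the general-compressor rate for classic error feedback in \cite{btd2} assumes a common local minimizer. Our departure from these analyses is Lemma~\ref{lem:error}, which we have not found in the literature.

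\noindent\textbf{Non-uniform parameters:} The work \cite{reloaded} replaces a quadratic mean of smoothness constants by an arithmetic mean for a different method, EF21. This is similar in spirit to our gain from the triangle inequality. The work \cite{gencomp} allows a different compression ratio in each layer, assuming bounded second moments of the gradients.

\noindent\textbf{Proof techniques:} Returning a random iterate is standard \cite{gl}, as is summing a one-step inequality against geometric weights. Using one smooth test function for several function classes goes back to Polyak and Tsypkin \cite{pt}. Bounding two signals by each other in a norm taken over time is the small-gain principle of control theory, used for optimization methods in \cite{nedic,hl,han}. Our proof can be read as an elementary instance of it.

\section{Conclusion}

At the random output time, the error of each worker satisfies one quadratic inequality. Together with one descent estimate, this yields the convergence rates of non-uniform D-EF-SGD for all three classes of objectives. The shorter argument also gives better bounds, in which the weighted mean $\sum_i p_i/\delta_i$ takes the place of $\sqrt n\,\Phi$.

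\section{Appendix}

\subsection{Proof of \textbf{Theorems \ref{thm:nc}, \ref{thm:c}, \ref{thm:sc}}}\label{app:main}

Let $\e_t=\sum_i p_i\e_t^i$ and $\g_t=\sum_i p_i\g_t^i$. By \eqref{eq:alg}, the virtual sequence $\y_t=\x_t-\gamma\e_t$ satisfies
\[
\y_0=\x_0,\qquad \y_{t+1}=\y_t-\gamma\g_t .
\]
Given the past, $\g_t$ has mean $\nabla f(\x_t)$ and variance at most $s^2$. The gradients grow at most linearly, so by induction all iterates and errors have finite second moments.

By \eqref{eq:tau}, $(1-\rho)w_t=w_{t-1}$ for $1\le t<T$. Hence any nonnegative quantities $u_t$ determined by the run satisfy
\begin{equation}\label{eq:shift}
(1-\rho)\,\E u_\tau\le\E u_{\tau+1}+w_0\,\E u_0 .
\end{equation}

Define a test function $V$ and an optimality gap $D$ as follows, with $\mu:=0$ in the non-convex case:
\[
\begin{array}{lll}
\text{non-convex:}& V=(f-f^*)/L, & D=\norm{\nabla f}^2/L;\\[2pt]
\text{convex:}& V=\tfrac12\norm{\x-\x_*}^2, & D=f-f^* .
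\end{array}
\]
In both cases $V\ge0$, the gradient $\nabla V$ is $1$-Lipschitz, and
\begin{equation}\label{eq:VD}
\ip{\nabla V}{\nabla f}\ge D+\mu V,\qquad \norm{\nabla f}^2\le2LD .
\end{equation}
This is immediate in the non-convex case. In the convex case, the first inequality is Assumption~2 with $\y=\x_*$. The second follows from $f^*\le f(\x-\nabla f(\x)/L)\le f(\x)-\norm{\nabla f(\x)}^2/(2L)$. We write $\bar D=\E D(\x_\tau)$ for the quantity to be bounded.

\begin{lemma}[The errors bound the gap]\label{lem:descent}
If $\gamma\le1/(4L)$ and $\rho\le\mu\gamma/2$, then
\[
\bar D\le\frac{2w_0V(\x_0)}{\gamma}+\gamma s^2+5L\gamma^2\rms{\e_\tau}^2 .
\]
\end{lemma}

\begin{proof}
Let $\E_t$ denote expectation given the past. Apply the quadratic upper bound for $V$ at $\y_t$, and use $\norm{\nabla V(\y_t)-\nabla V(\x_t)}\le\gamma\norm{\e_t}$:
\begin{align*}
\E_tV(\y_{t+1})\le{}&V(\y_t)-\gamma\ip{\nabla V(\x_t)}{\nabla f(\x_t)}+\tfrac{\gamma^2}2s^2\\
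&+\gamma^2\norm{\e_t}\norm{\nabla f(\x_t)}+\tfrac{\gamma^2}2\norm{\nabla f(\x_t)}^2 .
\end{align*}
By AM--GM and $\gamma\le1/(4L)$, the second line is at most $2L\gamma^3\norm{\e_t}^2+\frac{\gamma}{4L}\norm{\nabla f(\x_t)}^2$. Also
\[
\gamma\mu V(\x_t)\ge\rho V(\y_t)-\tfrac12L\gamma^3\norm{\e_t}^2 .
\]
This is trivial if $\mu=0$. Otherwise it follows from $\mu\le L$ and $V(\y_t)\le2V(\x_t)+\gamma^2\norm{\e_t}^2$. Now \eqref{eq:VD} gives
\begin{align*}
\tfrac\gamma2D(\x_t)\le{}&(1-\rho)V(\y_t)-\E_tV(\y_{t+1})\\
&+\tfrac12\gamma^2s^2+\tfrac52L\gamma^3\norm{\e_t}^2 .
\end{align*}
Take expectations at $t=\tau$ and apply \eqref{eq:shift} to $u_t=V(\y_t)$.
\end{proof}

\begin{lemma}[The gap bounds the errors]\label{lem:error}
If $\rho\le\dmin/4$, then
\[
\rms{\e_\tau}\le4\bigl(B+ZH\sqrt{2L\bar D}\bigr).
\]
\end{lemma}

\begin{proof}
Fix $i$, and let $r=\rms{\e_\tau^i}$ and $h=\rms{\nabla f_i(\x_\tau)}$. Use in turn \eqref{eq:shift} with $\e_0^i=\mathbf 0$, the compressor bound \eqref{eq:rel}, and the conditionally centered noise with the triangle inequality:
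\begin{align*}
(1-\rho)r^2\le\E\norm{\e_{\tau+1}^i}^2
&\le(1-\delta_i)\,\E\norm{\e_\tau^i+\g_\tau^i}^2\\
&\le(1-\delta_i)\bigl((r+h)^2+\sigma^2\bigr).
\end{align*}
So $\eta r^2\le2hr+h^2+\sigma^2$, where $\eta=\frac34\delta_i$. Completing the square gives $(\eta r-h)^2\le2h^2+\eta\sigma^2$, and therefore
\[
r\le\frac{3h}{\eta}+\frac{\sigma}{\sqrt\eta}
\le4\Bigl(\frac h{\delta_i}+\frac\sigma{\sqrt{\delta_i}}\Bigr).
\]
By Assumption~4 and \eqref{eq:VD}, $h\le\zeta_i+Z\sqrt{2L\bar D}$. The claim follows from $\rms{\e_\tau}\le\sum_i p_i\rms{\e_\tau^i}$.
\end{proof}

\noindent\textbf{Combining the lemmas:} Let $\gamma\le1/(26LZH)$ and $\rho=\min\{\frac{\mu\gamma}2,\frac{\dmin}4\}$. Both lemmas apply, since $ZH\ge1$. By Lemma~\ref{lem:error}, the last term of Lemma~\ref{lem:descent} is at most
\[
160L\gamma^2B^2+320(\gamma LZH)^2\bar D\le160L\gamma^2B^2+\tfrac12\bar D .
\]
Hence
\begin{equation}\label{eq:master}
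\bar D\le\frac{4w_0V(\x_0)}{\gamma}+2\gamma s^2+320L\gamma^2B^2 .
\end{equation}
For a target accuracy $\epsilon'>0$, set
\begin{equation}\label{eq:gamma}
\frac1\gamma=\frac{8s^2}{\epsilon'}+36B\sqrt{\frac L{\epsilon'}}+26LZK,
\end{equation}
and let $N=8V(\x_0)/(\gamma\epsilon')$. The last two terms of \eqref{eq:master} are each at most $\epsilon'/4$. So $\bar D\le\epsilon'$ as soon as $w_0N\le1$.

\noindent$\bullet$ If $\mu=0$, then $w_0=1/T$, and $T\ge N$ suffices. With $\epsilon'=\epsilon/L$ and $V(\x_0)\le F_0/L$, this is Theorem~\ref{thm:nc}. With $\epsilon'=\epsilon$ and $V(\x_0)\le R_0^2/2$, it is Theorem~\ref{thm:c}.

\noindent$\bullet$ If $\mu>0$, then $w_0\le(1-\rho)^{T-1}\le e^{-\rho(T-1)}$, and
\[
T\ge1+\Bigl(\frac2{\mu\gamma}+\frac4{\dmin}\Bigr)\log(1+N)
\]
suffices. With $\epsilon'=\epsilon$, this is Theorem~\ref{thm:sc}.\hfill$\square$

\subsection{Proof of \textbf{Theorem \ref{thm:alloc}}}

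By Cauchy--Schwarz, $n\bar\delta H\ge(\sum_i\sqrt{p_i})^2$, with equality when $\delta_i\propto\sqrt{p_i}$.

In the equation for $\theta$, the left side is half the right side when $\theta\le\min_ip_i$, and it exceeds the right side for large $\theta$. By continuity a solution exists, and every solution has $\min_ia_i=1$. For any allocation put $b_i=\delta_i/\dmin\ge1$. Then
\[
n\bar\delta\Phi=J(b):=\Bigl(\sum_i b_i\Bigr)\Bigl(\sum_i\frac{p_i}{\sqrt{b_i}}\Bigr),
\]
and the stated allocation has $b=a$. Let $\alpha_i\propto a_i$ and $\beta_i\propto p_i/\sqrt{a_i}$ be probability vectors. Weighted AM--GM gives
\[
\frac{J(b)}{J(a)}
=\sum_i\alpha_i\frac{b_i}{a_i}\cdot\sum_i\beta_i\sqrt{\frac{a_i}{b_i}}
\ge\prod_i\Bigl(\frac{b_i}{a_i}\Bigr)^{\alpha_i-\beta_i/2}.
\]
By the equation for $\theta$, the $i$-th exponent is $\alpha_i\bigl(1-p_i/(\theta a_i^{3/2})\bigr)$. It vanishes if $p_i\ge\theta$. If $p_i<\theta$, it is positive and $b_i/a_i=b_i\ge1$. So the product is at least $1$.\hfill$\square$

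\subsection{Proof of \textbf{Theorem \ref{thm:abs}}}

By \eqref{eq:abs} and the triangle inequality, $\rms{\e_t}\le\Lambda$ for every $t$. Thus $\rms{\e_\tau}\le\Lambda$, and $\x_t$ and $\y_t$ again have finite second moments by induction. Beyond this finiteness, Lemma~\ref{lem:descent} uses neither \eqref{eq:rel} nor Assumption~4. It therefore gives \eqref{eq:master} with $B=\Lambda$, for $\gamma\le1/(4L)$ and $\rho=\mu\gamma/2$. Choose $\gamma$ by \eqref{eq:gamma} with $4L$ in place of $26LZK$, and conclude as before, using $1/\rho=2/(\mu\gamma)$ when $\mu>0$.\hfill$\square$

\end{document}
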